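# On the Efficiency of Iterative Water-Filling When the Sum-Rate Function Is Concave

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much sum rate is lost by iterative water-filling in orthogonal frequency-division multiplexing systems whose sum-rate function is concave on the feasible power set. In every such system, the water-filling equilibrium attains more than half of the optimum. If it carries on average $\rho$ nats per active user-subcarrier pair, then the loss per pair is at most $1-e^{-\rho}$, and this bound is sharp for every $\rho$. With $K$ users, the worst-case ratio of the optimum to the equilibrium is $2-\Theta(\log K/K)$. The iteration itself has no such guarantee: on a concave system it can oscillate forever at a fraction $O(\log K/K)$ of the optimum. Averaging the updates with suitably decreasing steps restores convergence.**

***Index Terms*—OFDM, sum-rate function, concavity, iterative water-filling, price of anarchy.**

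## I. Introduction

WIRELESS links that share a band often have no central controller. Each link can measure the interference at its own receiver, but it does not know the harm it causes elsewhere. A common remedy is the iterative water-filling algorithm (IWFA) of [1], in which the links take turns maximizing their own rates. In this paper, we ask when this selfish procedure comes close to the maximum sum rate.

Most analyses of IWFA concern its convergence. In [1]–[3], conditions on the channel gains are given under which it reaches a unique Nash equilibrium. In [4], an averaged version is analyzed under a spectral radius condition, and more general conditions are left for future work. These conditions do not control the sum rate. Indeed, it is shown in [5] that the equilibrium can be worse than the optimum by an unbounded factor, even for two users with weak cross gains. Further studies of this inefficiency can be found in [6] and [7].

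A separate line of work [8]–[10] gives channel conditions under which the centralized problem is tractable. In particular, Chi, Kim, Ha, and Lee [10] derive sufficient conditions for the sum-rate function to be concave. They also observe in simulations that IWFA does fairly well when interference is low. This suggests a question that, to our knowledge, has not been addressed: *does concavity of the sum rate, by itself, guarantee anything about the sum rate of water-filling?*

We show that it does. Assuming only concavity, we determine the exact worst-case loss of the equilibrium as a function of its spectral efficiency. We also show that the worst-case ratio of the optimum to the equilibrium, or price of anarchy, is $2-\Theta(\log K/K)$ for $K$ users. Finally, we show that plain IWFA can stay far below this guarantee forever, whereas its averaged version attains it in the limit.

## II. System Model and Problem Description

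There are $K$ users and $N$ subcarriers. As in [10], gains and noise powers are normalized by the direct gain. On subcarrier $n$, let $\alpha_{lk}^n\ge0$ be the cross gain from transmitter $l$ to receiver $k$, let $\sigma_k^n>0$ be the noise at receiver $k$, and let $p_k^n$ be the power of user $k$. Define

$$I_k^n(p)=\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^np_l^n,\qquad S_k^n(p)=I_k^n(p)+p_k^n .$$

With natural logarithms, the rate of user $k$ and the sum rate are

$$R_k(p)=\sum_{n=1}^N\log\frac{S_k^n(p)}{I_k^n(p)},\qquad R(p)=\sum_{k=1}^KR_k(p).$$

Given budgets $P_k>0$, the feasible set $\mathcal P$ consists of all $p\ge0$ with $\sum_np_k^n\le P_k$ for every $k$. Let $R^*$ be the maximum of $R$ on $\mathcal P$.

We call the system *concave* if $R$ is concave on $\mathcal P$. Equivalently, the sum rate of each subcarrier is concave on the box $\mathcal B=\prod_k[0,P_k]$. Every system that meets the conditions of [9] or [10] is concave.

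The water-filling response of user $k$ is $W_k^n(p)=[\mu_k-I_k^n(p)]^+$, where the water level $\mu_k$ is chosen to exhaust the budget. This response is the unique maximizer of $R_k$ when the other users' powers are fixed. It is also the Euclidean projection of $(-I_k^n(p))_n$ onto a simplex [3], so the map $W$ is Lipschitz. In each round of IWFA, users $1,\dots,K$ in turn replace their powers by their responses.

An *equilibrium* is a fixed point of $W$, and one exists by Brouwer's theorem. At an equilibrium $p$ we have $S_k^n(p)\ge\mu_k$, with equality when $p_k^n>0$. Hence

$$\sum_n\frac{q_k^n}{S_k^n(p)}\le\frac{P_k}{\mu_k}=\sum_n\frac{p_k^n}{S_k^n(p)},\qquad\forall q\in\mathcal P,\ \forall k. \tag{1}$$

Our goal is to compare $R(p)$ with $R^*$ in concave systems.

## III. Efficiency of the Equilibrium

### A. The Case of a Given Spectral Efficiency

For an equilibrium $p$, let $M$ be the number of pairs $(k,n)$ with $p_k^n>0$, and let $\rho=R(p)/M$.

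*Theorem 1:*

i) In every concave system, an equilibrium $p$ satisfies

$$R^*\le R(p)+M(1-e^{-\rho})<2R(p). \tag{2}$$

ii) For every $\rho_0>0$, there is a sequence of concave systems along which $R(p)/M\to\rho_0$ and $R^*/M\to\rho_0+1-e^{-\rho_0}$.

iii) For every $a\in(0,1]$, there is a sequence of concave systems, with $N=2$ and all cross gains at most $a$, along which $R^*/R(p)\to2$.

*Proof:* See Appendix A. ■

Thus the loss in a concave system is less than one nat per active pair. At an average of 4 bits per active pair, for instance, the equilibrium attains at least 74% of the optimum. Part iii) shows that no fixed cap on the cross gains improves the factor 2.

Concavity cannot be replaced by such a cap, as the phenomenon in [5] shows. Take two users and two identical subcarriers, with unit noise, budgets $P$, and cross gains $a\in(0,1)$. At the equilibrium both users split their power evenly, and $R(p)\le4\log(1+1/a)$. Separate subcarriers give $2\log(1+P)$, which is unbounded in $P$.

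The proof of i) combines a tangent plane with the equilibrium conditions, a method familiar from network games [11], [12]. A factor of 2 is also known for valid utility games [13] and for greedy base-station assignment with water-filling [14]. Those results rest on submodularity, whereas a concave sum rate need not be submodular in the powers. If two users interfere only with a common third user who is active, their mixed second derivative is positive, however small the gains.

### B. The Case of a Given Number of Users

Let $\Gamma(K)$ be the supremum of $R^*/R(p)$ over the equilibria of all concave systems with $K$ users and any number of subcarriers.

*Theorem 2:* There is an absolute constant $c>0$ such that, for all $K\ge2$,

$$2-16\frac{\log K}{K}\le\Gamma(K)\le2-c\frac{\log K}{K}.$$

The lower bound holds already with $N=2$.

*Proof:* See Appendix B. ■

The logarithm comes from two competing effects. For the ratio to be near 2, the individual rates must be small: a subcarrier with sum rate $r$ leaves a relative slack of order at least $r/K$. The interference must also dominate the noise, so that the users can withdraw most of their power from the subcarrier at little cost. Concavity limits this domination until $r$ is of order $\log K$. We have not tried to optimize $c$.

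## IV. Convergence Results

Theorems 1 and 2 concern the equilibrium. It is known that IWFA can oscillate under strong interference [4], [6]. The next theorem shows that it can also do so in a concave system, and lose almost all of the sum rate.

*Theorem 3:* There is an absolute constant $C$ with the following property. For every $K\ge6$, there is a concave system with $K$ users, three subcarriers, and all cross gains at most 1, on which IWFA started from zero power does not converge and every iterate has sum rate at most $C(\log K/K)R^*$.

*Proof:* See Appendix C. ■

The failure is removed by the averaged iteration of [4]:

$$p^{(i+1)}=(1-\gamma_i)p^{(i)}+\gamma_iW(p^{(i)}). \tag{3}$$

Each $R_k$ is convex in the other users' powers, so a concave system is a socially concave game in the sense of [15]. The standard Nikaido–Isoda argument for relaxation methods (see [16], [17]) therefore applies. We include it for completeness.

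*Proposition 1:* A concave system has a unique equilibrium. If $\gamma_i\in(0,1]$, $\gamma_i\to0$, and $\sum_i\gamma_i=\infty$, then (3) converges to it from every feasible starting point.

*Proof:* See Appendix D. ■

The conditions in [3] and [4] require a matrix of maximal cross gains to have spectral radius below 1. Proposition 1 covers systems far outside this range: for the concave systems of Appendix B, the spectral radius is asymptotic to $K/(4\log K)$.

## V. Conclusion and Future Work

We showed that concavity of the sum rate gives a performance guarantee for uncoordinated power control. In a concave system, averaged water-filling converges to more than half of the optimum, and the worst case for $K$ users is a fraction $1/2+\Theta(\log K/K)$. Without averaging, no constant fraction is guaranteed.

The exact value of $\Gamma(K)$ remains open. Also, our extremal systems are concave but are not claimed to meet the sufficient conditions of [8]–[10], under which better constants may hold.

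## Appendix A: Proof of Theorem 1

When we consider a single subcarrier, we drop the index $n$ and write

$$f(z)=\sum_k\log\frac{S_k(z)}{I_k(z)},\qquad z\in\mathcal B.$$

*1) The upper bound.* Suppose that $f$ is concave, and fix $p\in\mathcal B$. Define

$$r=f(p),\qquad \tau_k=\frac{p_k}{S_k(p)},\qquad \ell(z)=\sum_k\frac{z_k}{S_k(p)},\qquad T=\ell(p)=\sum_k\tau_k,$$

and let $\Phi(z)=r+\ell(z)-f(z)$. The rate of user $k$ at $p$ is $-\log(1-\tau_k)$, so $T\le r$. Since $S_k$ and $I_k$ are affine,

$$(z-p)\cdot\nabla f(p)=\sum_k\left(\frac{S_k(z)}{S_k(p)}-\frac{I_k(z)}{I_k(p)}\right)=\ell(z)-\sum_k\tau_k\frac{I_k(z)}{I_k(p)}.$$

A concave function lies below its tangent plane, and hence

$$\Phi(z)\ge\sum_k\tau_k\frac{I_k(z)}{I_k(p)}\ge0,\qquad\forall z\in\mathcal B. \tag{4}$$

Now let $p$ be an equilibrium of the whole system and let $q$ be optimal. Summing (4) over the subcarriers and using (1) gives

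$$R^*\le R(p)+\sum_{k,n}\frac{p_k^n}{S_k^n(p)}.$$

An active pair with rate $y$ contributes $1-e^{-y}$ to the last sum. Jensen's inequality and $1-e^{-\rho}<\rho$ now give (2).

*2) A template for examples.* Let all budgets be 1. On subcarrier 1, let all noise powers be $\sigma$, and let $b_k=\sum_{l\ne k}\alpha_{lk}$. On the other $N-1$ subcarriers, let the cross gains be zero and let the noise of user $k$ be $\sigma+b_k+1$. The system is concave if the sum rate of subcarrier 1 is.

Placing all power on subcarrier 1 is an equilibrium, with water levels $\sigma+b_k+1$ and $M=K$. Its sum rate is

$$R(p)=\sum_k\log\left(1+\frac1{\sigma+b_k}\right). \tag{5}$$

Alternatively, each user can keep power $t\in(0,1)$ on subcarrier 1 and spread the rest evenly over the others. Thus

$$R^*\ge\sum_k\left[\log\left(1+\frac t{\sigma+tb_k}\right)+(N-1)\log\left(1+\frac{1-t}{(N-1)(\sigma+b_k+1)}\right)\right]. \tag{6}$$

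To check concavity, we use a dot for differentiation along a direction $v$, and set $\xi_k=\dot S_k/S_k$ and $\zeta_k=\dot I_k/I_k$. Then, in the Euclidean norm,

$$\ddot f=\|\zeta\|^2-\|\xi\|^2. \tag{7}$$

*Lemma 1:* Let $a\in(0,1]$, $\theta\in(0,1)$, and $x=1-\theta$. Let all noise powers be $\sigma$, and let $\alpha_{lk}=a\theta^{k-l}$ for $l<k$ and $\alpha_{lk}=0$ otherwise. If $a(1-a)\le2x\sigma^2$, then $f$ is concave on $[0,1]^K$.

*Proof:* Let $J_k=aS_k+(1-a)I_k\ge\sigma$. Then $I_{k+1}=\theta J_k+x\sigma$, and we use this formula also to define $I_{K+1}$. By the Cauchy–Schwarz inequality,

$$\dot I_{k+1}^2\le\theta^2\left(aS_k^2+(1-a)I_k^2\right)\left(a\xi_k^2+(1-a)\zeta_k^2\right).$$

Moreover,

$$\theta^2\left(aS_k^2+(1-a)I_k^2\right)=\theta^2\left(J_k^2+a(1-a)z_k^2\right)\le\theta^2(J_k^2+2x\sigma^2)\le I_{k+1}^2.$$

Hence $\zeta_{k+1}^2\le a\xi_k^2+(1-a)\zeta_k^2$. Summing over $k=1,\dots,K$ and using $\zeta_1=0$ gives $\|\zeta\|^2\le a\|\xi\|^2+(1-a)\|\zeta\|^2$. So (7) is nonpositive. ■

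*3) Sharpness.* Use Lemma 1 on subcarrier 1, and first let $K\to\infty$ with the other parameters fixed. We have $b_k\to b=a\theta/x$ as $k\to\infty$. After division by $K$, the sums in (5) and (6) therefore converge to their summands with $b_k$ replaced by $b$.

For ii), take $a=1$, $\theta=e^{-\rho_0}$, and $\sigma=t^2$. Then let $t\to0$ and $N\to\infty$. The two limits tend to $\log(1+x/\theta)=\rho_0$ and $\rho_0+x$, respectively. A diagonal sequence, together with (2), proves the claim.

For iii), fix $a$ and take $N=2$, $\sigma=x^{-1/2}$, and $t=x^{1/4}$, so that Lemma 1 applies. As $x\to0$, we have $b\to\infty$, $t\to0$, and $\sigma/t=o(b)$. Each of the three logarithms in (5) and (6) is then asymptotic to $1/b$. Along a diagonal sequence, the ratio $R^*/R(p)$ tends to 2. This completes the proof.

## Appendix B: Proof of Theorem 2

*1) The lower bound.* We close the chain of Lemma 1 into a ring.

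*Lemma 2:* Let $\theta\in(0,1)$, $x=1-\theta$, and $\varepsilon=\theta^K$. Let $0<\sigma\le1$ and

$$I_k(z)=\sigma+\sum_{m=1}^{K-1}\theta^mz_{k-m},$$

with indices taken modulo $K$. If $4\varepsilon\le x^2\sigma^2$, then $f$ is concave on $[0,1]^K$.

*Proof:* We have

$$\theta S_{k-1}=I_k-x\sigma+\varepsilon z_k. \tag{8}$$

Substituting $z_k=S_k-I_k$ and differentiating gives

$$(1-\varepsilon)\zeta_k=\frac{\theta S_{k-1}}{I_k}\xi_{k-1}-\varepsilon\frac{S_k}{I_k}\xi_k.$$

On the box, $\sigma\le I_k\le1/x$. Since $\varepsilon\le x\sigma$, (8) gives $\theta S_{k-1}/I_k\le1-x^2\sigma+\varepsilon$. Also $S_k/I_k\le1+1/\sigma$. By the triangle inequality,

$$(1-\varepsilon)\|\zeta\|\le\left(1-x^2\sigma+2\varepsilon+\varepsilon/\sigma\right)\|\xi\|\le(1-\varepsilon)\|\xi\|,$$

where the last step uses $3\varepsilon+\varepsilon/\sigma\le4\varepsilon/\sigma\le x^2\sigma$. Now apply (7). ■

Let $x=4\log K/K$. We may assume $x<1$, since otherwise the lower bound is trivial. In the template, take $N=2$ and $\sigma=t=x$, with the ring on subcarrier 1. Lemma 2 applies because $\varepsilon\le K^{-4}\le x^4/4$.

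Every $b_k$ equals $b=(\theta-\varepsilon)/x$, so $\sigma+b\ge\theta/x$ and $b+1\le1/x$. From (5) we obtain $R(p)\le Kx/(1-x)$. From (6),

$$\frac{R^*}{K}\ge\log(1+x)+\log\frac{1+x}{1+x^2}\ge2x(1-x).$$

Hence $R^*/R(p)\ge2(1-x)^2\ge2-16\log K/K$.

*2) The upper bound.* We use the notation of (4), and strengthen that inequality as follows.

*Lemma 3:* There is an absolute constant $c>0$ such that the following holds for all $K\ge2$, with $\eta=c\log K/K$. If $f$ is concave on $\mathcal B$ and $p,q\in\mathcal B$, then

$$\Phi(q)+(r-T)+\eta\,\ell(q)\ge2\eta r. \tag{9}$$

Inequality (9) can be written as

$$f(q)\le(2-2\eta)r-T+(1+\eta)\ell(q).$$

Apply it on every subcarrier, with $p$ an equilibrium and $q$ optimal. By (1), the sum of the terms $\ell(q)$ is at most the sum of the terms $T$, which is at most $R(p)$. Thus $R^*\le(2-\eta)R(p)$, and it remains to prove the lemma.

*Proof of Lemma 3:* Take $c\le1/32$, and set $\delta=2\eta\le1/8$ and $s=\delta^{1/3}\le1/2$. Suppose that (9) fails. Its three left-hand terms are nonnegative, so $r>0$ and

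$$\Phi(q)\le\delta r,\qquad r-T\le\delta r,\qquad \ell(q)\le2r. \tag{10}$$

For $y\ge0$ and $z\in\mathcal B$, define

$$E(y;z)=\sum_k\frac{\sigma_ky_k}{I_k(z)S_k(z)}.$$

Direct differentiation gives $z\cdot\nabla f(z)=E(z;z)$. By (4),

$$0\le E(z;z)\le\sum_k\frac{z_k}{S_k(z)}\le f(z)\le r+\ell(z). \tag{11}$$

Let $u=(1-\delta)q+\delta p$. We will derive incompatible lower and upper bounds on $E(\delta p;u)$.

*Step 1: The noise is not too small.* Since $-\log(1-\tau)\ge\tau+\tau^2/2$, (10) gives

$$\sum_k\tau_k^2\le2\delta r,\qquad T\ge\frac78r. \tag{12}$$

Combining these with $T^2\le K\sum_k\tau_k^2$ yields $r\le3K\delta\le\frac14\log K$.

Apply (4) at the point where user $k$ has power $p_k$ and all other users are silent. This gives $\log(1+p_k/\sigma_k)\le r+\tau_k$. Using $e^y-1\le ye^y$ and $\tau_k\le\min\{r,1\}$, we obtain

$$\frac{p_k}{\sigma_k}\le2re^{r+1}\le6rK^{1/4}. \tag{13}$$

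*Step 2: A lower bound on $E(\delta p;u)$.* Let $G$ be the set of users satisfying all three of

$$\frac{I_k(q)}{I_k(p)}\le8\delta,\qquad\frac{q_k}{S_k(p)}\le16\tau_k,\qquad\tau_k\le16\delta.$$

For each condition, the sum of $\tau_k$ over the users that violate it is at most $r/8$. For the first this follows from (4) and (10), for the second from $\ell(q)\le2r$, and for the third from (12). Hence $\sum_{k\in G}\tau_k\ge r/2$, and so $\sum_{k\in G}\tau_k^2\ge r^2/(4K)$.

For $k\in G$,

$$I_k(u)\le S_k(u)\le I_k(q)+q_k+\delta S_k(p)\le265\,\delta S_k(p).$$

Together with (13), this gives

$$E(\delta p;u)\ge\frac{\delta}{6rK^{1/4}}\sum_{k\in G}\frac{\tau_k^2}{(265\delta)^2}\ge\frac r{C_0K^{5/4}\delta}, \tag{14}$$

where $C_0=24\cdot265^2$.

*Step 3: An upper bound on $E(\delta p;u)$.* Let $w=(1-s)u+s^2p$. This is a convex combination of $u$, $p$, and $0$, so it lies in $\mathcal B$. We have $\ell(u)\le2r$ and $\ell(w)\le2r$. By (11), $E(u;u)\le3r$.

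Since $q-u=-\frac\delta{1-\delta}(p-u)$, the tangent inequality at $u$ gives

$$\frac\delta{1-\delta}(p-u)\cdot\nabla f(u)\le f(u)-f(q)=\ell(u)-\ell(q)+\Phi(q)-\Phi(u)\le2\delta r.$$

Thus $p\cdot\nabla f(u)\le2r+E(u;u)\le5r$. The tangent inequality at $w$, together with (11), gives

$$p\cdot\nabla f(w)\ge E(w;w)+r-f(w)\ge-2r.$$

By concavity, $(u-w)\cdot\nabla f(u)\le(u-w)\cdot\nabla f(w)$. Since

$$u-w=s(u-sp)=\frac{s}{1-s}(w-sp),$$

this inequality reads

$$(1-s)\left[E(u;u)-s\,p\cdot\nabla f(u)\right]\le E(w;w)-s\,p\cdot\nabla f(w).$$

The preceding bounds then yield

$$E(u;u)\le E(w;w)+10sr. \tag{15}$$

Next, write $w=(1-s)(1-\delta)q+\beta p$, where $\beta=(1-s)\delta+s^2\in[s^2,1]$. If $w\ge\lambda z$ componentwise and $0<\lambda\le1$, then $I_k(w)\ge\lambda I_k(z)$ and $S_k(w)\ge\lambda S_k(z)$. In that case $E(\lambda y;w)\le E(y;z)/\lambda$. Applying this to $w\ge(1-s)u$ and to $w\ge\beta p$ gives

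$$E(w;w)\le\frac{E((1-\delta)q;u)}{1-s}+\frac{E(p;p)}{s^2}.$$

Here $E((1-\delta)q;u)\le3r$ and $1/(1-s)\le1+2s$. Also, since $\sigma_k\le I_k(q)$, (4) gives

$$E(p;p)=\sum_k\tau_k\frac{\sigma_k}{I_k(p)}\le\Phi(q)\le s^3r.$$

Hence $E(w;w)\le E((1-\delta)q;u)+7sr$. Substituting into (15), and using the linearity of $E$ in its first argument, we obtain

$$E(\delta p;u)\le17sr. \tag{16}$$

*Step 4: The contradiction.* Inequalities (14) and (16) imply

$$1\le17C_0K^{5/4}\delta^{4/3}=17C_0(2c)^{4/3}\frac{(\log K)^{4/3}}{K^{1/12}}.$$

The last fraction is bounded over $K\ge2$, so this is false when $c$ is a sufficiently small absolute constant. ■

## Appendix C: Proof of Theorem 3

Five users will form an oscillator that drives all the others. Let all budgets be 1, and let $\sigma_0\ge1$ and $\sigma\ge\sigma_0+2$ be constants chosen below. On subcarriers $n=1,2$, set

$$I_k^n=\sigma_0+0.9\,(p_{k-1}^n+p_{k-3}^n),\qquad 1\le k\le5,$$

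$$I_k^n=\sigma+p_5^n+\sum_{l>k}p_l^n,\qquad 6\le k\le K.$$

In the first line, indices are taken modulo 5 in $\{1,\dots,5\}$. We make one exception: the noise of user 1 on subcarrier 2 is $\sigma_0+0.8$. On subcarrier 3, the cross gains are zero and every noise power is $\sigma+1$.

*1) Concavity.* Let $h$ be the sum rate of users $1,\dots,5$ on subcarrier 1 or 2. Each unordered pair of these users is joined by exactly one cross gain. By (7), as $\sigma_0\to\infty$,

$$\sigma_0^2\,\ddot h\to-\sum_{k\le5}v_k^2-1.8\sum_{k<l\le5}v_kv_l=-0.1\sum_{k\le5}v_k^2-0.9\Big(\sum_{k\le5}v_k\Big)^2,$$

uniformly over the box and over unit directions. Fix $\sigma_0$ and $\kappa>0$ such that $\ddot h\le-\kappa\sum_{k\le5}v_k^2$ on both subcarriers.

The rates of the remaining users telescope to

$$\log\Big(\sigma+z_5+\sum_{l\ge6}z_l\Big)-\log(\sigma+z_5). \tag{17}$$

The second derivative of (17) is at most $v_5^2/\sigma^2$. The choice $\sigma=\max\{\sigma_0+2,\kappa^{-1/2}\}$ therefore makes the system concave. Neither $\sigma_0$ nor $\sigma$ depends on $K$.

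*2) The iterates.* The water level of a user $k\le5$ is at most $\sigma_0+2.8<\sigma+1$, so these users never use subcarrier 3. Number their updates consecutively. Let $d_j$ be the power on subcarrier 1 minus the power on subcarrier 2 chosen at update $j$, with $d_j=0$ for $j\le0$. Water-filling gives

$$d_j=\operatorname{clip}\left(e_j-0.9(d_{j-1}+d_{j-3})\right),$$

where clip is the projection onto $[-1,1]$, and $e_j$ equals $0.8$ if $j\equiv1\pmod5$ and $0$ otherwise. The first nine values are

$$0.8,\ -0.72,\ 0.648,\ -1,\ 1,\ -0.6832,\ 1,\ -1,\ 1.$$

By induction, $d_j=(-1)^{j+1}$ for all $j\ge7$. Thus user 5 places all its power on subcarrier 1 in odd rounds, and on subcarrier 2 in even rounds.

Call the other of these two subcarriers *free* in that round. We claim that every user $k\ge6$ places all its power on the free subcarrier. When user $k$ updates, the users $l>k$ are either silent (in the first round) or, by induction, on the subcarrier that user 5 now occupies. User $k$ therefore sees interference plus noise equal to $\sigma$ on the free subcarrier, and at least $\sigma+1$ on the other two. This proves the claim.

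Hence the iteration does not converge, and subcarrier 3 is never used. Each of the first five users has rate at most $1/\sigma_0\le1$. By (17), every iterate has sum rate at most $5+2\log(1+K)$. On the other hand, placing all power on subcarrier 3 gives

$$R^*\ge K\log\left(1+\frac1{\sigma+1}\right).$$

This completes the proof.

## Appendix D: Proof of Proposition 1

For $p,q\in\mathcal P$, let

$$\Psi(p,q)=\sum_kR_k(q_k,p_{-k})-R(p),$$

where $(q_k,p_{-k})$ is $p$ with the powers of user $k$ replaced by those in $q$. The function $\Psi$ is Lipschitz, and $\Psi(p,p)=0$. It is convex in $p$, because $R$ is concave and $\log(1+y/I)$ is convex in $I$ for $y\ge0$. Its unique maximizer in $q$ is $W(p)$. Thus $V(p)=\Psi(p,W(p))$ is continuous, nonnegative, and zero exactly at equilibria.

If $m$ were the midpoint of two distinct equilibria $p$ and $p'$, then

$$0=\Psi(m,m)\le\tfrac12\Psi(p,m)+\tfrac12\Psi(p',m)<0.$$

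So the equilibrium is unique.

Along (3), convexity gives

$$V(p^{(i+1)})\le(1-\gamma_i)V(p^{(i)})+\gamma_i\Psi\left(W(p^{(i)}),W(p^{(i+1)})\right).$$

Since $\Psi$ and $W$ are Lipschitz and $\mathcal P$ is bounded, the last term is at most $L\gamma_i^2$ for a constant $L$ depending on the system. Fix $\epsilon>0$. Once $L\gamma_i\le\epsilon$, each step multiplies $[V-\epsilon]^+$ by at most $1-\gamma_i$. Because $\sum_i\gamma_i=\infty$, it follows that $V(p^{(i)})\to0$. By compactness, $p^{(i)}$ converges to the equilibrium. This completes the proof.
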